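# The Limits of AMG with Filtering: Sharp Lower Bounds for Split Multigrid Cycles in Frictionless Contact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point methods for frictionless contact lead to linear systems whose contact term grows without bound as the barrier parameter decreases. Algebraic multigrid with filtering (AMGF), due to Petrides et al., combines a multigrid cycle with an exact solve on the contact unknowns, and was proposed as a mesh independent preconditioner for these systems. We show that it is not mesh independent when the cycle is *split*. This means that interpolation and relaxation keep the bodies apart, or keep the displacement components apart while the normal on an active contact patch is oblique to the axes. The second case includes unknown-based AMG with pointwise smoothing, whatever its coarsening and interpolation weights.

Consider quasi-uniform first-order elements in dimension $d\in\{2,3\}$, an active patch, a coarsest grid of bounded size and a small enough barrier parameter. A filter spanned by $s$ of the $n$ unknowns, including the contact unknowns, and by $k$ arbitrary vectors then leaves a condition number of at least $c\,n/(s(1+k)^{1/(d-1)})$. For the original filter this is $c/h$. On a periodic model problem the whole trade-off is attained. There we also exhibit a split solver that is exact without contact, but with which AMGF needs $\Theta(h^{-1/2})$ conjugate gradient iterations in the worst case.

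## 1. Introduction

Implicit contact simulations on fine meshes depend on iterative linear solvers. In an interior-point (IP) method, each Newton step requires a solve with
$$A=K+J^\top DJ,$$
where $K$ is the stiffness matrix, $J$ is the Jacobian of the gap, and $D$ is a diagonal matrix that blows up on the active constraints. Petrides et al. [12] precondition $A$ by AMGF, which places an exact solve on the contact degrees of freedom (DOFs) between two AMG cycles. In this paper we determine the best order of conditioning that this construction can reach with split cycles, both for the original filter and for larger ones.

The analysis in [12] gives the condition number bound $2(\beta+3)$, where $\beta$ measures the quality of the cycle on the $A$-orthogonal complement of the filter space. That estimate is correct. Mesh independence is inferred from it by identifying $\beta$ with the condition number that AMG achieves without contact. This identification is not proved there, and we show that it fails for split cycles.

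Robustness with respect to a large semidefinite term is usually studied through the kernel decomposition condition of Schöberl [14] and Lee, Wu, Xu and Zikatanov [10]. Budiša et al. [5] apply it to interface couplings and observe that pointwise smoothers usually violate it. Bhattacharjee [3] characterizes robustness for several independent penalties on a fixed mesh. A filter containing all contact DOFs restores the kernel condition, so these results give no obstruction for AMGF. Liu et al. [11] compute the spectrum of low-rank contact corrections to an exactly inverted contact-free matrix.

The closest antecedents of our estimates are the $H/\delta$ bound of Dryja and Widlund [6] for Schwarz methods with small overlap, and Brenner's proof [4] that it is sharp. Those results concern prescribed subspaces. Here the hierarchy and the filter may be adapted to $A$.

Our main result, Theorem 4.5, bounds every eigenvalue of the preconditioned matrix from above. For a split cycle with a bounded coarsest grid, and for large contact stiffness on a patch, it reads
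$$\lambda_j\lesssim \frac sn\,(j+k)^{1/(d-1)}.$$
The mechanism is as follows. On an oblique surface, a correction to one displacement component cannot make the bodies slide without changing the gap. A component-wise cycle therefore treats the bodies as glued, and the filter must produce all the sliding inside its own thin support. A body-wise cycle has the same difficulty with a common normal motion of the two surfaces.

On a periodic model problem we prove matching bounds and pass from eigenvalues to worst-case iteration counts of the preconditioned conjugate gradient method (PCG). Our bounds are asymptotic, and [12] does not state how its AMG solver treats the displacement components. We therefore make no claim about the particular runs reported there.

Section 2 fixes the setting and Section 3 describes the model problem. Section 4 proves the lower bound and Section 5 its sharpness. Section 6 treats iteration counts, and Section 7 lists what remains open.

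## 2. Contact problem and interior-point systems

### 2.1. Finite element formulation

Two bodies $\Omega^+$ and $\Omega^-$ of dimension $d\in\{2,3\}$ carry shape-regular, quasi-uniform meshes of size $h$ with first-order Lagrange elements. The meshes need not match. We identify a displacement $u=(u^+,u^-)$ with its coefficient vector in $\mathbb U=\mathbb R^n$, where $n\simeq h^{-d}$. Components refer to a fixed orthonormal basis $e_1,\dots,e_d$. Each body is clamped on part of its boundary, so that Korn's inequality gives
$$\|u\|_K\simeq\|u\|_{H^1(\Omega^+\cup\Omega^-)}.\tag{2.1}$$

The contact surface $\Gamma\subset\partial\Omega^+\cap\partial\Omega^-$ is a union of faces of the mesh of $\Omega^+$ and is disjoint from the clamped boundary. Let $x_i$ be the nodes of that mesh on $\Gamma$. They have shape functions $\varphi_i$, masses $m_i=\int_\Gamma\varphi_i\simeq h^{d-1}$ and unit normals $\nu_i$. As in [12], we use the mortar gap:
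$$(Ju)_i=\nu_i\cdot\int_\Gamma\varphi_i\,(u^+-u^-).$$
A *contact DOF* is a DOF of either body whose shape function does not vanish identically on $\Gamma$. There are $n_c\simeq h^{1-d}$ of them.

### 2.2. Interior-point systems

Let $A=K+J^\top DJ$ with $D$ diagonal and positive.

**Assumption 2.1 (contact patch).** There are an open set $G$ and bi-Lipschitz coordinates $(y,z)$ mapping it onto $(0,1)^{d-1}\times(-1,1)$, in which $\Omega^+$, $\Gamma$ and $\Omega^-$ are given by $z>0$, $z=0$ and $z<0$. There is a Lipschitz unit field $\nu$ on $G$ with $\nu_i=\nu(x_i)$ for $x_i\in G$.

The *contact stiffness* of the patch is
$$\gamma:=\min_{x_i\in G}m_iD_{ii}.$$
On the central path of the mass-weighted barrier problem of [12], the nodal pressures $p_i$ and gaps $g_i$ satisfy $p_ig_i=\mu m_i$ and $D_{ii}=p_i/g_i$. Here $\mu$ is the barrier parameter. Hence $m_iD_{ii}=p_i^2/\mu$. We call the patch *active* if its pressures stay bounded away from zero, in which case $\gamma\to\infty$ as $\mu\to0$.

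The constants in $\lesssim$, $\gtrsim$ and $\simeq$ depend only on the geometry, the materials, the mesh regularity and the field $\nu$. They do not depend on $h$, $D$, the solver or the filter. We write $(\cdot,\cdot)$ for the Euclidean inner product and $\perp$ for orthogonality in it. For a load $r$ and a subspace $X\subset\mathbb U$, put
$$|r|_X:=\sup_{0\ne v\in X}\frac{(r,v)}{\|v\|_A}.$$
In particular, $|r|_{\mathbb U}^2=(A^{-1}r,r)$.

## 3. Periodic model problem

The lower bound will be proved in the generality of Section 2. For sharpness and iteration counts we use two homogeneous isotropic slabs
$$\Omega^+=\mathbb T^{d-1}\times(0,1),\qquad \Omega^-=\mathbb T^{d-1}\times(-1,0),\qquad\mathbb T=\mathbb R/\mathbb Z.$$
They are clamped at $z=\pm1$ and meshed by matching cubes of side $h$, with $1/h$ even. The surface $\Gamma$ is $\{z=0\}$, and $\nu$ is the unit vector in the $z$ direction. The basis $e_1,\dots,e_d$ need not be aligned with the slabs.

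Large uniform stiffness does arise here. Take zero initial gap and the compressive load $f=-p_0J^\top\mathbf 1$ with $p_0>0$. The central path is unique, hence translation invariant, so its pressure is a constant $p$. Equilibrium gives $u=(p-p_0)K^{-1}J^\top\mathbf 1$, and $(Ju,\mathbf 1)>0$ forces $p>p_0$. Thus
$$D_{ii}=\gamma/m_i\quad\text{for all }i,\tag{3.1}$$
with $\gamma>p_0^2/\mu$.

## 4. Lower bound for AMG with filtering

### 4.1. AMGF with a split solver

**Definition 4.1 (AMGF [12]).** Let $B$ be symmetric positive definite (SPD) with $\lambda_{\max}(BA)<2$. Let $Q$ be the $A$-orthogonal projection onto a filter space $W\subset\mathbb U$. The preconditioner $M$ is defined by
$$I-MA=(I-BA)(I-Q)(I-BA).$$
We call $W$ an *$(s,k)$-filter* if $W=W_0+Y$, where $W_0$ is spanned by $s$ coordinate vectors that include all contact DOFs, and $\dim Y\le k$. The *original filter* has $s=n_c$ and $k=0$.

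**Definition 4.2 (splitting).** We let $E$ be one of two coordinate projections.

- **(a)** $E$ keeps the $e_1$-component in both bodies. In this case we require that $\sigma:=\nu\cdot e_1$ be bounded away from $0$ and $\pm1$ on $G$.
- **(b)** $E$ keeps all DOFs of $\Omega^+$. No condition on $\nu$ is imposed.

The two *classes* are $\mathbb E=\operatorname{range}E$ and $\ker E$.

If the normal at some point of the patch is not parallel to a coordinate axis, the condition in (a) holds after shrinking $G$ and renumbering the axes.

**Assumption 4.3 (split solver).** There are a number $\Lambda$ and a subspace $Z$ of dimension $k_0$ such that
$$(Br,r)\le\Lambda\,|r|_{\mathbb E}^2\qquad\text{for all }r\in\mathbb E\text{ with }r\perp Z.$$

For multigrid, this assumption follows from the structure of the cycle alone.

**Lemma 4.4 (split cycles).** Suppose $Br$ is computed from $x=0$ by a fixed finite sequence of exact Galerkin corrections on $Z$ and of sweeps
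$$x\leftarrow x+\Pi S^{-1}\Pi^\top(r-Ax).$$
Suppose that in each sweep:

1. the columns of $\Pi$ are independent and are grouped into blocks, each block lying in one class;
2. $\hat A=\Pi^\top A\Pi$ has at most $q$ nonzero blocks in each block row;
3. $S+S^\top-\hat A\succeq\eta\hat D$, where $\hat D$ is the block diagonal of $\hat A$ and $\eta>0$.

Then Assumption 4.3 holds with $\Lambda=2\sum_{\text{sweeps}}q/\eta$.

*Proof.* Let $\Delta$ denote the decrease of $\|A^{-1}r-x\|_A^2$ in one step. A Galerkin correction has $\Delta\ge0$. A sweep with correction $c=\Pi v$ has
$$\Delta=((S+S^\top-\hat A)v,v)\ge\eta(\hat Dv,v).$$
Moreover $Ec=\Pi v'$, where $v'$ is $v$ with some blocks set to zero. The Cauchy–Schwarz inequality gives $\hat A\preceq q\hat D$, so $\|Ec\|_A^2\le(q/\eta)\Delta$.

The decreases add up to $2(Br,r)-\|Br\|_A^2\le2(Br,r)$. If $r\in\mathbb E$ and $r\perp Z$, then
$$(Br,r)=\sum_{\text{sweeps}}(r,Ec)\le|r|_{\mathbb E}\Big(\sum_{\text{sweeps}} q/\eta\Big)^{1/2}\big(2(Br,r)\big)^{1/2}.$$
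Squaring gives the claim. ∎

Condition 3 holds with $\eta=1$ for Gauss–Seidel and for the $\ell_1$ smoothers of [1]. For the latter, the added diagonal dominates the couplings omitted from the sweep. Two standard families of Galerkin cycles are therefore covered.

- Unknown-based AMG [13, 2] with pointwise smoothing is split in sense (a). Its coarse grids and weights may depend on $A$ in any way, and it may interpolate across $\Gamma$.
- A hierarchy whose prolongators do not couple the bodies is split in sense (b), with pointwise or nodal block smoothing. Examples are geometric multigrid and smoothed aggregation with prolongators built on each body separately.

A V-cycle with $O(\log(1/h))$ sweeps and bounded row lengths has $\Lambda=O(\log(1/h))$. In any case $q\le n$, so $\Lambda$ is bounded independently of $D$ whenever the number of these sweeps is.

### 4.2. Eigenvalue estimate

**Theorem 4.5 (lower bound).** Suppose Assumptions 2.1 and 4.3 hold and $W$ is an $(s,k)$-filter. Then the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $MA$ satisfy $\lambda_n=1$ and
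$$\lambda_j\lesssim(j+k+k_0)^{1/(d-1)}\Big(\frac sn+\frac\Lambda\gamma\Big),\qquad 1\le j\le n.\tag{4.1}$$
In particular, if $\gamma\ge\Lambda/h$, then
$$\kappa(MA)\gtrsim\frac{n}{s\,(1+k+k_0)^{1/(d-1)}}.\tag{4.2}$$

The proof constructs many loads to which the bodies respond strongly, while both the solver and the filter respond weakly. The first lemma lets us treat the solver and the filter separately.

**Lemma 4.6 (additive majorant).** The spectrum of $MA$ lies in $(0,1]$ and contains $1$. For every $r$,
$$(Mr,r)\le4(Br,r)+2|r|_W^2.$$

*Proof.* The operator $T=I-BA$ is $A$-selfadjoint with $\|T\|_A<1$. Hence $T(I-Q)T$ is $A$-positive semidefinite, singular and of norm less than $1$. This proves the first claim.

For $e=A^{-1}r$ we have $Te=e-Br$, and so
$$\begin{aligned}(Mr,r)&=\|e\|_A^2-\|Te\|_A^2+\|QTe\|_A^2\\&\le2(Br,r)-\|Br\|_A^2+2\|Qe\|_A^2+2\|Br\|_A^2.\end{aligned}$$
Now use $\|Qe\|_A=|r|_W$ and $\|Br\|_A^2\le2(Br,r)$. ∎

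We define the loads in the coordinates of Assumption 2.1, which change lengths, measures and $H^1$ norms by bounded factors. Let $1/H$ be an integer with $h\le c_0H$, where $c_0$ is a small constant. Divide $(0,1)^{d-1}$ into cubic cells $\tau$ of side $H$. Each has a center $c_\tau\in\{z=0\}$ and a column $C_\tau=\tau\times(-1,1)$.

Let $\Sigma$ be the part of $G$ covered by the supports of the $s$ shape functions spanning $W_0$. Then $|\Sigma|\lesssim sh^d\simeq s/n$. Call $\tau$ *good* if $|\Sigma\cap C_\tau|\le2H^{d-1}|\Sigma|$. At least half of the cells are good. For coefficients $\alpha=(\alpha_\tau)$ indexed by the good cells, set
$$\theta(x)=\sum_\tau\alpha_\tau\Big(1-\frac{4|x-c_\tau|}H\Big)_+,\qquad\xi_i=\theta(x_i),\qquad r=EJ^\top\xi,\tag{4.3}$$
with $\theta=0$ outside $G$.

For small $c_0$, every nodal patch that meets the support of the bump at $c_\tau$ lies in the ball of radius $H/2$ about $c_\tau$. Also,
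$$\sum_im_i\xi_i^2\simeq H^{d-1}|\alpha|^2.\tag{4.4}$$

**Lemma 4.7 (response of the solver and the filter).** The loads (4.3) satisfy
$$|r|_{\mathbb E}^2\lesssim\gamma^{-1}H^{d-1}|\alpha|^2,\qquad|r|_{W_0}^2\lesssim\frac sn\,H^{d-1}|\alpha|^2.$$

*Proof.* For $v\in\mathbb E$,
$$(r,v)=(\xi,Jv)\le(D^{-1}\xi,\xi)^{1/2}\|v\|_A.$$
Since $D_{ii}^{-1}\le m_i/\gamma$ wherever $\xi_i\neq0$, the first bound follows from (4.4).

Let $w\in W_0$. Apply $|f(0)|\le\int_0^1(|f|+|f'|)$ along the lines $y=\text{const}$ in each body. As $w$ vanishes on $G\setminus\Sigma$,
$$\begin{aligned}|(r,w)|&\lesssim\sum_\tau|\alpha_\tau|\int_{\tau\times\{0\}}(|w^+|+|w^-|)\\&\lesssim\sum_\tau|\alpha_\tau|\,|\Sigma\cap C_\tau|^{1/2}\|w\|_{H^1(C_\tau\setminus\Gamma)}.\end{aligned}$$
The cells are good and their columns are disjoint. The Cauchy–Schwarz inequality and (2.1) give the second bound. ∎

**Lemma 4.8 (response of the bodies).** For each $\alpha$ there is $u\in\ker J$ with
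$$(r,u)\gtrsim H^{d-1}|\alpha|^2,\qquad\|u\|_A^2\lesssim H^{d-2}|\alpha|^2.$$
Consequently $(A^{-1}r,r)\gtrsim H^d|\alpha|^2$.

*Proof.* Define Lipschitz fields on $G$ by
$$\text{(a)}\quad a^+=\frac{e_1-\sigma\nu}{\sigma(1-\sigma^2)},\quad a^-=0;\qquad\qquad\text{(b)}\quad a^+=a^-=\nu.\tag{4.5}$$
In both cases $\nu\cdot(a^+-a^-)=0$. In case (a) we also have $\sigma\,e_1\cdot a^+=1$.

Let $\tilde u^\pm$ be the nodal interpolant of $\theta a^\pm$. Near $c_\tau$ the function $\theta a^\pm$ has Lipschitz constant $\lesssim|\alpha_\tau|/H$. Therefore $\|\tilde u\|_K^2\lesssim H^{d-2}|\alpha|^2$, and we can write
$$\int_\Gamma\varphi_i\tilde u^\pm=m_i\big(\xi_ia^\pm(x_i)+\rho_i^\pm\big),\qquad\sum_im_i|\rho_i^\pm|^2\lesssim(h/H)^2H^{d-1}|\alpha|^2.\tag{4.6}$$

Since $D$ may be arbitrarily large, we must remove the remaining gap exactly. Let $\zeta=\sum_i\zeta_i\varphi_i$, with $\zeta_i\in\mathbb R^d$, solve
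$$\int_\Gamma\varphi_i\zeta=m_i(\rho_i^--\rho_i^+)\quad\text{for all }i.$$
The surface mass matrix is spectrally equivalent to $\operatorname{diag}(m_i)$. Hence
$$\|\zeta\|_{H^1(\Omega^+)}^2\lesssim h^{-1}\sum_im_i|\zeta_i|^2\lesssim(h/H)H^{d-2}|\alpha|^2.$$

Put $u=(\tilde u^++\zeta,\tilde u^-)$. For both signs,
$$\int_\Gamma\varphi_iu^\pm=m_i\big(\xi_ia^\pm(x_i)+\rho_i^-\big).$$
Thus $Ju=0$, and $\|u\|_A=\|u\|_K$ obeys the stated bound. Furthermore, $(JEu)_i$ equals $m_i\xi_i$ in case (a) and $m_i(\xi_i+\nu_i\cdot\rho_i^-)$ in case (b). By (4.4) and (4.6), $(r,u)=(\xi,JEu)\gtrsim H^{d-1}|\alpha|^2$ when $c_0$ is small.

The last claim follows from $(r,u)^2\le(A^{-1}r,r)\|u\|_A^2$. ∎

*Proof of Theorem 4.5.* Choose
$$1/H=\big\lceil(2(j+k+k_0))^{1/(d-1)}\big\rceil.$$
We have $s/n\gtrsim h$, because $s\ge n_c$. If $h>c_0H$, the right-hand side of (4.1) is therefore bounded below by a constant, and (4.1) follows from $\lambda_j\le1$.

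Otherwise there are at least $j+k+k_0$ good cells, and $\alpha\mapsto r$ is injective by Lemma 4.8. Let $Y'$ be the $A$-orthogonal complement of $W_0$ in $W$, so that $\dim Y'\le k$. The loads (4.3) with $r\perp Z+Y'$ form a space of dimension at least $j$. On this space $|r|_W=|r|_{W_0}$. Assumption 4.3 and Lemmas 4.6–4.8 give
$$\frac{(Mr,r)}{(A^{-1}r,r)}\lesssim\frac1H\Big(\frac\Lambda\gamma+\frac sn\Big).$$
The Courant–Fischer theorem yields (4.1). Taking $j=1$ gives (4.2). ∎

We can now evaluate the constant on which the analysis in [12] rests.

**Corollary 4.9 (original filter).** Under Assumptions 2.1 and 4.3, let $W$ be the original filter. Let $\beta$ be the least constant with $(B^{-1}v,v)\le\beta\|v\|_A^2$ on the $A$-orthogonal complement of $W$. For all sufficiently small $h$,
$$\kappa(MA)\gtrsim\min\{h^{-1},\gamma/\Lambda\},\qquad\beta\gtrsim\gamma/\Lambda.$$
Here the constants and the threshold for $h$ also depend on $k_0$.

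*Proof.* The first bound follows from (4.1) with $j=1$. For the second, choose $H$ as above for $j=1$ and $k=0$. Take a load (4.3) with $r\perp Z$ and $|\alpha|=1$, and take $u$ from Lemma 4.8.

The vector $v=(I-Q)u$ is $A$-orthogonal to $W$, and $\|v\|_A\lesssim1$. Since $|(r,Qu)|\le|r|_W\|u\|_A\lesssim h^{1/2}$, we have $(r,v)\gtrsim1$ for small $h$. Hence
$$1\lesssim(r,v)^2\le(Br,r)(B^{-1}v,v)\lesssim\beta\Lambda/\gamma.\qquad∎$$

Thus, for a split solver with bounded $\Lambda$ and $k_0$ and an active patch, $\beta$ diverges along the central path even on a fixed fine mesh.

**Remark 4.10 (small tilt).** In case (a), let $\nu$ be constant with $0<|\sigma|\le1/2$. The bound on $|r|_{W_0}$ then gains a factor $|\sigma|$, and the bound on $\|u\|_A$ carries a factor $1/|\sigma|$. So (4.1) holds uniformly in $\sigma$ with $\gamma$ replaced by $\sigma^2\gamma$. A small tilt delays the loss of conditioning but does not reduce the eventual bound.

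## 5. Sharpness

We now work with the model problem. The relevant measure of quality for $B$ is its performance on displacements that vanish on the contact surface.

**Assumption 5.1 (clamped optimality).** We have $\lambda_{\max}(BA)\le1$. For some $\beta_0\ge1$,
$$(B^{-1}v,v)\le\beta_0\|v\|_K^2\qquad\text{whenever }v^+=v^-=0\text{ on }\Gamma.$$

**Example 5.2 (ideal split solver).** Let $P_1$ and $P_2$ be the $A$-orthogonal projections onto $\mathbb E$ and $\ker E$, and set
$$I-BA=(I-P_1)(I-P_2)(I-P_1).$$
Lemma 4.4 applies to three sweeps of one block each, giving $\Lambda=6$ and $k_0=0$. The factorization of symmetric block Gauss–Seidel gives
$$(B^{-1}v,v)=\|v\|_A^2+\|P_1(I-E)v\|_A^2.$$
If $v$ vanishes on $\Gamma$, then so does $(I-E)v$, and (2.1) bounds the right-hand side by $C\|v\|_K^2$. Hence Assumption 5.1 holds with $\beta_0\lesssim1$.

Without contact, the same formula shows that $\kappa(BK)\lesssim1$ in case (a) and that $B=K^{-1}$ in case (b).

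**Theorem 5.3 (matching bounds).** In the model problem, let $B$ satisfy Assumption 5.1 and let $\delta\in[h,1]$ be a multiple of $h$. Let $W_0$ be spanned by the DOFs at nodes with $|z|<\delta$, so that $s/n=\delta$.

1. For $W=W_0$ and every $j$,
$$\lambda_j\gtrsim\beta_0^{-1}\min\{1,\delta j^{1/(d-1)}\}.$$
2. For each $k\ge0$ there is a space $Y$, independent of $D$ and of dimension at most $k$, such that $W=W_0+Y$ gives
$$\kappa(MA)\lesssim\beta_0\Big(1+\frac n{s(1+k)^{1/(d-1)}}\Big).$$

*Proof.* We follow the small-overlap argument of [6]. It is proved in [12, §5] that, when $\lambda_{\max}(BA)\le1$,
$$(M^{-1}u,u)\le2(B^{-1}v,v)+3\|u-v\|_A^2\qquad\text{whenever }u-v\in W.$$
If $v$ also vanishes on $\Gamma$, this implies
$$(M^{-1}u,u)\lesssim\beta_0\|v\|_K^2+\|u\|_A^2.\tag{5.1}$$

For $k<2d$, put $H=1$ and $\mathbb U_k=\mathbb U$. Otherwise let $1/H$ be the largest integer with $2dH^{1-d}\le k$. In that case let $\mathbb U_k$ consist of the displacements whose two traces have mean zero on each cell of a grid of side $H$ on $\Gamma$.

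In both cases $\mathbb U_k$ has codimension at most $k$, and $H\simeq(1+k)^{-1/(d-1)}$. The scaled trace and Poincaré inequalities give $\|u^\pm\|_{L^2(\Gamma)}^2\lesssim H\|u\|_K^2$ on $\mathbb U_k$.

For $u\in\mathbb U_k$, let $w\in W_0$ be the nodal interpolant of $(1-|z|/\delta)_+u$. Then $v=u-w$ vanishes on $\Gamma$, and
$$\begin{aligned}\|v\|_K^2&\lesssim\|u\|_K^2+\delta^{-2}\|u\|_{L^2(|z|<\delta)}^2\\&\lesssim\|u\|_K^2+\delta^{-1}\sum_\pm\|u^\pm\|_{L^2(\Gamma)}^2\lesssim(1+H/\delta)\|u\|_K^2.\end{aligned}$$
Part 1 follows from (5.1) and the Courant–Fischer theorem with $k=j-1$.

For part 2, let $Y$ be the $K$-orthogonal complement of $\mathbb U_k$. Given any $u$, build $v$ from the $K$-orthogonal projection of $u$ onto $\mathbb U_k$. Then $u-v\in W$, the same bound on $v$ holds, and (5.1) applies. ∎

With Example 5.2, this shows that (4.2), together with the trivial bound $\kappa\ge1$, has the optimal order for all $s$ and $k$.

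## 6. Iteration counts

A large condition number need not slow down PCG, because the eigenvalues might cluster. We now bound the iteration count itself.

Let $n_{\rm it}$ be the least number of PCG steps that halves the $A$-norm of the error for every right-hand side, in exact arithmetic. By Greenbaum's theorem [8], $n_{\rm it}$ is the least degree of a polynomial $\pi$ with $\pi(0)=1$ and $|\pi|\le1/2$ on the spectrum of $MA$.

In the model problem, write $\mathbb U=\mathbb R^{1/h}\otimes X$, where the first factor indexes the nodes in the direction $y_1$.

**Definition 6.1 (line cycle).** A *line cycle of length $N$* is given by
$$I-BA=(I-P_1)\cdots(I-P_N)\cdots(I-P_1),$$
where $P_l$ is the $A$-orthogonal projection onto a space $\mathbb R^{1/h}\otimes X_l$ contained in one class. Some of these spaces must be coordinate subspaces that together partition the DOFs.

The ideal split solver is a line cycle with $N=2$. Another example, with $N=O(\log(1/h))$, is a split V-cycle that uses multicolor relaxation on $y_1$-lines and coarsens only the other directions. By Lemma 4.4, every line cycle has $\Lambda\le4N$ and $k_0=0$.

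**Theorem 6.2 (PCG lower bounds).** Consider the model problem with the original filter.

1. If $B$ satisfies Assumptions 4.3 and 5.1 and $\gamma\ge\Lambda/h$, then $n_{\rm it}\ge c\log(1/h)$, where $c>0$ also depends on $\beta_0$ and $k_0$.
2. If $B$ is a line cycle of length $N$ and (3.1) holds with $\gamma\ge N/h$, then $n_{\rm it}\gtrsim N^{-1}h^{-1/2}$.
3. For the ideal split solver, (3.1) with $\gamma\ge2/h$ gives $n_{\rm it}\simeq h^{-1/2}$.

Parts 2 and 3 rest on the following lemma.

**Lemma 6.3 (no wide spectral gaps).** Under the hypotheses of part 2, $MA$ has eigenvalues $\ell_1,\dots,\ell_{1/(2h)}$ with
$$\ell_j\lesssim jh,\qquad\ell_{j+1}\le(1+CN/j)\,\ell_j,\qquad\ell_{1/(2h)}\gtrsim1/N.$$

*Proof.* Complexify $\mathbb U$, and let $\psi_j$ be the piecewise linear interpolant of $e^{2\pi\mathrm ijy_1}$. By translation invariance, the space $\psi_j\otimes X$ is invariant under $A$, $Q$ and every $P_l$. Let $\ell_j$ be the smallest eigenvalue of $MA$ on it. Put
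$$a_j(x)=\|\psi_jx\|_A^2,\qquad b_j=\tfrac13(2+\cos2\pi jh)\in[\tfrac13,1].$$
For $1\le j\le1/(2h)$ we have $\|\psi_j\|_{L^2}^2=b_j$ and $|\psi_j'|\simeq j$. Hence (2.1) gives
$$\|\psi_jx\|_K\simeq\|\nabla x\|_{L^2}+j\|x\|_{L^2}.\tag{6.1}$$

*First bound.* Take $\xi_i=\psi_j(x_i)$ and $r=EJ^\top\xi\in\psi_j\otimes X$. The proof of Lemma 4.7, with the whole domain as a single column, gives $|r|_{\mathbb E}^2\le1/\gamma$ and $|r|_W^2\lesssim h$. By Lemma 4.6, $(Mr,r)\lesssim N/\gamma+h\lesssim h$.

Let $\chi(z)$ interpolate $(1-j|z|)_+$, and put $u^\pm=\psi_j\chi a^\pm$ with the constant vectors (4.5). Then $Ju=0$, $|(r,u)|=b_j$ and $\|u\|_K^2\lesssim j$. Thus $(A^{-1}r,r)\gtrsim1/j$, which proves $\ell_j\lesssim jh$.

*A variational formula.* The operator $(I-Q)(I-BA)$ is a product of $2N$ complementary projections. List their spaces in order of application as $\psi_j\otimes V_l$, $1\le l\le 2N$, with the filter last. The $V_l$ do not depend on $j$.

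For a decomposition $x=\sum_lv_l$ with $v_l\in V_l$, define the tails $t_l=\sum_{i>l}v_i$ and
$$F_j=a_j(x)+\sum_{l=1}^{2N}\Big[a_j(t_l)-\min_{v\in V_l}a_j(t_l-v)\Big].$$
The $l$th bracket is the squared norm of the projection of $t_l$ onto $V_l$. On $\psi_j\otimes X$, the squared $A$-norm of the product is $1-\ell_j$. The Xu–Zikatanov identity [16] for that norm states that
$$\frac1{\ell_j}=\sup_{x\ne0}\ \inf_{\sum v_l=x}\ \frac{F_j}{a_j(x)}.\tag{6.2}$$

Since $t_{l-1}=t_l+v_l$, the minimum in the $l$th bracket is at most $a_j(t_{l-1})$. So $a_j(t_l)$ exceeds $a_j(t_{l-1})$ by at most that bracket. Starting from $t_0=x$, we obtain
$$a_j(t_l)\le F_j\qquad\text{for all }l.\tag{6.3}$$

*Second bound.* All slices of width $h$ in $y_1$ contribute equally to $\|\psi_jx\|_K^2$. On the slice $0\le y_1\le h$,
$$|\psi_{j+1}-\psi_j|\le2\pi h,\qquad|\psi_{j+1}'-\psi_j'|\le2\pi.$$
The triangle inequality for the elastic energy seminorm on this slice, followed by (6.1), gives
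$$\big|\|\psi_{j+1}x\|_K-\|\psi_jx\|_K\big|\lesssim h\|\nabla x\|_{L^2}+\|x\|_{L^2}\lesssim j^{-1}\|\psi_jx\|_K.$$
The contact part of $a_j$ is $b_j^2$ times a form independent of $j$, and $|b_{j+1}-b_j|\lesssim h$. Therefore, uniformly in $\gamma$,
$$|a_{j+1}-a_j|\le\varepsilon\min\{a_j,a_{j+1}\},\qquad\varepsilon=C/j.$$

Fix a decomposition. When $a_{j+1}$ is replaced by $a_j$, the $l$th bracket changes by at most $2\varepsilon a_{j+1}(t_l)$. By (6.3),
$$F_j\le(1+(4N+1)\varepsilon)F_{j+1}.$$
Also $a_{j+1}(x)\le(1+\varepsilon)a_j(x)$. Substituting both inequalities in (6.2) gives the second bound.

*Third bound.* Let $j=1/(2h)$ and $u=\psi_jx$. By (6.1), $\|u\|_K\gtrsim h^{-1}\|u\|_{L^2}$. Assign the contact coefficients of $u$ to the filter. Assign every other coefficient to the first occurrence of its coordinate subspace from Definition 6.1.

Each nonzero tail $t=\psi_jt_l$ is then obtained from $u$ by deleting some noncontact coefficients. Hence $Jt=Ju$, and the inverse inequality gives
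$$\|t\|_K\lesssim h^{-1}\|t\|_{L^2}\lesssim h^{-1}\|u\|_{L^2}\lesssim\|u\|_K.$$
Thus $F_j\lesssim Na_j(x)$, and (6.2) completes the proof. ∎

*Proof of Theorem 6.2.* For part 1, Theorems 4.5 and 5.3 give $\lambda_j\simeq hj^{1/(d-1)}$ for $j\le h^{1-d}$, with constants depending on $\beta_0$ and $k_0$. So there is a fixed integer $R\ge2$ such that the eigenvalues
$$z_l=\lambda_{R^l},\qquad0\le l\le L=\lfloor\log_Rh^{1-d}\rfloor,$$
satisfy $z_{l+1}\ge10z_l$. The $l$th Lagrange polynomial of these nodes has modulus
$$\prod_{i\ne l}|1-z_l/z_i|^{-1}\le\tfrac98\,9^{-l}$$
at zero. These numbers sum to less than $2$. Hence no polynomial of degree at most $L$ can equal $1$ at zero and be bounded by $1/2$ at the nodes. Therefore $n_{\rm it}\ge L+1$.

For part 2, put $b=\max_j\ell_j\gtrsim1/N$. By Lemma 6.3, the sequence $0,\ell_1,\ell_2,\dots$ increases by at most $g=CNh$ in each step. Every point of $[0,b]$ is therefore within $g$ of an eigenvalue in $[0,b]$.

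We finish with the discretization argument of Ehlich and Zeller [7]. Let $\pi$ be the polynomial defining $n_{\rm it}$, and let $\|\pi\|\ge1$ be its maximum modulus on $[0,b]$. Markov's inequality $\|\pi'\|\le2n_{\rm it}^2\|\pi\|/b$ gives
$$\|\pi\|\le\tfrac12+2g\,n_{\rm it}^2\|\pi\|/b.$$
Hence $n_{\rm it}^2\ge b/(4g)\gtrsim1/(N^2h)$.

In part 3, the lower bound is part 2 with $N=2$. The upper bound follows from Theorem 5.3 and the standard estimate $n_{\rm it}\lesssim\sqrt{\kappa(MA)}$. ∎

**Remark 6.4.** In case (b), the ideal split solver finishes the contact-free problem in one iteration. With contact and filtering, its worst-case count is $\Theta(h^{-1/2})$. So the factor of about $\sqrt2$ between the two counts suggested in [12] cannot be replaced by any constant valid for all convergent solvers.

## 7. Conclusions

For a split cycle with a bounded coarsest grid, the original filter leaves a condition number of order at least $1/h$ once the contact stiffness on a patch reaches $\Lambda/h$. On the model problem this order is attained by every split solver that is uniformly optimal on clamped displacements.

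In the same regime, mesh independence requires $s(1+k)^{1/(d-1)}\gtrsim n$. A filter made of coordinates must then contain a fixed fraction of all the unknowns. A filter with $O(n_c)$ coordinates needs on the order of $n_c$ further vectors.

The lower bound does not cover cycles that mix both the bodies and the components, whether through interpolation or through overlapping relaxation blocks. Existing contact solvers use such couplings [15, 9], and our results give a quantitative reason for doing so. Unknown-based AMG that interpolates across an exactly axis-aligned contact plane is also not covered.

Our iteration bounds concern worst-case right-hand sides on the model problem. For fully coarsened cycles with pointwise smoothing we obtain only the logarithmic bound, under Assumption 5.1. Whether these cycles also need order $h^{-1/2}$ iterations remains open.
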